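# A small-gain invariance principle for stochastic pairwise interaction network systems, with a converse on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pairwise interaction network (PIN) model, agents on a graph change state through mutations and encounters with their neighbors. Como, Fagnani, and Zampieri proved that, on asymptotically totally mixing graphs, the stationary distributions concentrate where a mean-field Lyapunov function has zero derivative. We replace total mixing by a small-gain condition. A graph sequence has a mixing radius $\lambda$, which is finite for asymptotically regular graphs and zero exactly for totally mixing ones. A model has a gain $\gamma$, which is finite whenever its mutations are irreducible. If both are finite, $\gamma\lambda<1$, and the average degree diverges, then the same conclusion holds. Moreover, without any Lyapunov function, the stationary distributions concentrate exponentially fast on the chain recurrent set of the mean-field ODE. On an undirected sequence, this exponential concentration holds for all models of gain below $\kappa$ if and only if the average degree diverges and $\kappa\lambda\le1$. If the sequence also has bounded density and $\lambda\ne1$, the same condition is necessary for the original conclusion.

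## I. Introduction

Many stochastic models of epidemics, opinion formation, and evolution share one mechanism: an agent changes state either spontaneously or after meeting a neighbor in a graph. Following [1], we call these pairwise interaction network (PIN) models. They are usually studied through a mean-field ODE that ignores the graph, and it is natural to ask on which graphs this is justified.

Over bounded time horizons the answer is known. Keliger [2] proved that, on undirected graphs, the ODE is accurate for all models and initial configurations exactly when the graphs are quasi-random. Sridhar and Kar [3] obtained an error bound proportional to the second singular value of the interaction matrix, which grows exponentially with the horizon. A larger ODE, with one equation per agent, remains accurate on much more general graphs of diverging degree [3], [4].

Less is known about stationary distributions. On complete graphs, their limit points are invariant measures of the ODE [5], [6]. Long-time results on other graphs, such as [7], [8] for diffusions, rely on dissipativity assumptions. Como, Fagnani, and Zampieri [1] proved an invariance principle on asymptotically totally mixing (ATM) graphs, their form of quasi-randomness: stationary distributions concentrate where the derivative of a class-$\mathcal C^2$ mean-field Lyapunov function vanishes. Their error bound contains the mixing gap of the graph. It therefore does not tend to zero in the presence of any fixed community structure, however weak.

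In this paper, we show that a fixed amount of such structure causes no asymptotic error in stationarity. We associate a gain $\gamma$ with the model and a mixing radius $\lambda$ with the graph sequence, the ATM case being $\lambda=0$.

- Theorem 1 extends the invariance principle to asymptotically regular graphs of diverging average degree with $\gamma\lambda<1$. It also gives exponential concentration on the chain recurrent set. Every model with irreducible mutations is covered for an interval of positive values of $\lambda$, whatever the behavior of its ODE.
- Theorem 2 shows that, for exponential concentration over all models with a given bound on the gain, the threshold is exact on every undirected graph sequence. It is also exact for the original invariance principle when the sequence has bounded density and $\lambda\ne1$.

The case $\lambda=0$ of Theorem 1 essentially combines the methods of [2], [3], [5], [6]. The contributions here are the range $\lambda>0$ and the converse. The sufficiency proof adapts the small-gain argument [9], in the form used for deterministic synchronization [10]. The converse cannot choose an unfavorable initial configuration as in [2], since the chain is ergodic. Instead, we construct a model that creates a spatial pattern by itself, using the idea of Turing instability on networks [11] and an energy modeled on Hopfield's [12]. Linear instability does not suffice for this purpose. The main work is to show that a macroscopic pattern can be reached at arbitrarily small entropy cost per agent.

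Section II introduces the models, Section III states the results, and Section IV gives examples. Sections V and VI prove the two theorems, and Section VII concludes. Two technical lemmas are proved in the Appendices.

**Notation.** The Euclidean norm is $|\cdot|$. For scalar- or vector-valued functions on a set $\mathcal V$ of $n$ nodes, let
$$\bar f=\frac1n\sum_uf_u,\qquad \langle f,f'\rangle=\frac1n\sum_uf_u\cdot f'_u,\qquad \|f\|=\langle f,f\rangle^{1/2},\qquad \sigma(f)=\|f-\bar f\|.$$
Also, $\|f\|_1=\frac1n\sum_u|f_u|$ and $\|f\|_\infty=\max_u|f_u|$. For a matrix $Z$, the cut norm $\|Z\|_\square$ is the maximum of $\langle f',Zf\rangle$ over $f,f'\in[-1,1]^{\mathcal V}$. Positive constants $C,c$ may change between lines and never depend on $n$ or on initial conditions.

## II. PIN models and problem description

A *network* is a sequence of loopless directed graphs $\mathcal G_n=(\mathcal V,\mathcal E)$ with $n\to\infty$ nodes and $\mathcal E\neq\emptyset$. Its average degree is $d_n=|\mathcal E|/n$. Let $A$ be the adjacency matrix divided by $d_n$, and let $a=A\mathbf 1$. The network is *undirected* if every $A$ is symmetric.

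A PIN model consists of a finite state set $\mathcal A$, a number $\rho\in[0,1]$, and stochastic matrices $P$ and $\phi(\ell)$, $\ell\in\mathcal A$. At each step, with probability $1-\rho$, a uniformly chosen agent moves according to $P$. Otherwise a link $(u,v)$ is chosen uniformly, and $u$ moves according to $\phi(x_v)$, where $x_v$ is the state of $v$. The model has *irreducible mutations* if $\rho<1$ and $P$ is irreducible. Its stationary distribution is then unique.

We perform the steps at the rings of a Poisson clock of rate $n$, which leaves the stationary distributions unchanged. Identify states with the vertices of the simplex $\Delta$ of probability row vectors on $\mathcal A$. In configuration $x$, agent $u$ then has rate matrix $Q((Ax)_u)$, where
$$Q(y)=(1-\rho)(P-I)+\rho\sum_\ell y_\ell(\phi(\ell)-I).$$
The chain is denoted by $X(t)$. The *type* of $x$ is $\theta(x)=\bar x$, and $\Theta(t)=\theta(X(t))$.

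The *mean-field ODE* is $\dot\theta=\theta Q(\theta)$, with semiflow $\Phi_t$ on $\Delta$. A *Lyapunov function* is a class-$\mathcal C^1$ function $V$ such that $\dot V(\theta):=\nabla V(\theta)\cdot\theta Q(\theta)\le0$ on $\Delta$. We write $\mathcal Z=\{\dot V=0\}$.

An *$\varepsilon$-chain* is a sequence $\theta^0,\dots,\theta^l$ in $\Delta$, with $l\ge1$, such that $|\theta^{j+1}-\Phi_1(\theta^j)|<\varepsilon$. The *chain recurrent set* $\mathcal R$ consists of the points joined to themselves by an $\varepsilon$-chain for every $\varepsilon>0$ [13]. Repeating a closed chain shows that such a point is arbitrarily close to each compact set $\Phi_j(\Delta)$. Hence
$$\mathcal R\subseteq\bigcap_{t\ge0}\Phi_t(\Delta).\tag{1}$$

For stationary distributions $\mu_n$, we study the invariance principle
$$\lim_{n\to\infty}\mu_n\{x:\dot V(\theta(x))>-\delta\}=1\qquad\forall\delta>0,\tag{IP}$$
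and exponential concentration
$$\limsup_{n\to\infty}\frac1n\log\mu_n\{x:\operatorname{dist}(\theta(x),\mathcal R)>\delta\}<0\qquad\forall\delta>0.\tag{EC}$$
Theorem 1 of [1] states that (IP) holds when $V$ is of class $\mathcal C^2$ and the network is ATM, meaning that
$$W_{\mathcal G_n}:=\max_{\mathcal S\cap\mathcal U=\emptyset}\left|\frac{|\mathcal E\cap(\mathcal S\times\mathcal U)|}{|\mathcal E|}-\frac{|\mathcal S||\mathcal U|}{n(n-1)}\right|\longrightarrow0.$$

## III. Main results

### A. The gain of a PIN model

An agent whose neighborhood has a prescribed continuous type $y(t)\in\Delta$ has a law $z(t)\in\Delta$ satisfying
$$\dot z=zQ(y(t)).\tag{2}$$
We call this the *driven agent*. An *output* is a linear map $H$ from $\mathbb R^{\mathcal A}$ to a Euclidean space such that, for $y\in\Delta$, $Q(y)$ depends only on $Hy$. The identity is always an output. Since $Q$ is affine, every output satisfies $|Q(y)-Q(y')|\le C|Hy-Hy'|$ on $\Delta$. Write
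$$[q]_{\beta,T}=\Big(\int_0^Te^{\beta t}|q(t)|^2dt\Big)^{1/2}.$$

**Definition 1.** The *gain* $\gamma\in[0,\infty]$ is the infimum of the numbers $\kappa\ge0$ for which there are an output $H$ and constants $\beta,C>0$ such that
$$[Hz-Hz']_{\beta,T}\le\kappa\,[Hy-Hy']_{\beta,T}+C\tag{3}$$
for all $T$ and all pairs of solutions $(y,z)$, $(y',z')$ of (2).

The gain does not involve the graph. To estimate it we use Young's inequality: convolution with $e^{-ct}$ has norm at most $1/(c-\beta/2)$ for $[\cdot]_{\beta,T}$ when $\beta<2c$.

**Lemma 1.** *If $\rho<1$ and some state is accessible under $P$ from every state, then $\gamma<\infty$.*

*Proof.* Let $\Pi(s,t)$ be the transition matrix of (2). Entrywise, $\Pi(s,s+1)\ge e^{-1}\exp((1-\rho)P)$, and this lower bound has a positive column. Hence $|v\Pi(s,t)|\le Ce^{-c(t-s)}|v|$ for zero-sum vectors $v$, uniformly in the input. Apply Young's inequality to
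$$z(t)-z'(t)=(z(0)-z'(0))\Pi(0,t)+\int_0^tz'(s)\big(Q(y(s))-Q(y'(s))\big)\Pi(s,t)\,ds.$$
This gives (3) with $H=I$. ∎

### B. The mixing radius of a network

**Definition 2.** For $s\ge0$, let
$$W_n(s)=\max_{f,f'\in[-1,1]^{\mathcal V}}\big\{\langle f',Af\rangle-\bar f'\bar f-s\,\sigma(f')\sigma(f)\big\}.$$
The *mixing radius* is $\lambda=\inf\{s\ge0:W_n(s)\to0\}\in[0,\infty]$.

The functions $W_n$ are nonnegative, nonincreasing, and $1$-Lipschitz, so a finite infimum is attained. The next lemma shows that $\lambda$ is an asymptotic second singular value, tested on bounded vectors.

**Lemma 2.** *A network is ATM if and only if $\lambda=0$. It has $\lambda<\infty$ if and only if it is asymptotically regular, that is,*
$$\|A\mathbf 1-\mathbf 1\|_1+\|A^\top\mathbf 1-\mathbf 1\|_1\to0.$$
*In that case there are doubly stochastic matrices $B=B_n$, symmetric for undirected networks, with*
$$\frac1n\sum_{u,v}|A_{uv}-B_{uv}|\to0,\qquad\frac1n\sum_{u,v}B_{uv}^2\le\frac2{d_n}+\frac2n.\tag{4}$$
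*Moreover, $\lambda$ is the least $s\geq0$ such that $\sigma(Bf)\le s\,\sigma(f)+o(1)$ uniformly over $f\in[-1,1]^{\mathcal V}$. In particular, $\lambda\le1$.*

*Proof.* See Appendix A. ∎

**Definition 3.** An undirected network has *bounded density* if $\|A-\tilde A\|_\square\to0$ for some symmetric matrices $\tilde A=\tilde A_n$ with entries in $[0,C/n]$.

This includes all undirected networks with $d_n\ge cn$, as well as many sparse ones.

**Example 1.** Divide an even number $n$ of nodes into two equal communities, with sign vector $e$. Join pairs independently, with probability $(1+s)p_n$ within communities and $(1-s)p_n$ across them, where $|s|\le1$ and $np_n\to\infty$. Bernstein's inequality, a union bound over the $4^n$ pairs of sign vectors, and the Borel–Cantelli lemma give
$$\|A-(\mathbf 1\mathbf 1^\top+s\,ee^\top)/n\|_\square\to0$$
almost surely. The network thus has bounded density and $\lambda=|s|$. It is ATM only when $s=0$.

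### C. Concentration and its converse

**Theorem 1.** *Consider a PIN model on a possibly directed network, with arbitrary stationary distributions $\mu_n$. Assume either that $\lambda=0$, or that*
$$d_n\to\infty,\qquad\gamma,\lambda<\infty,\qquad\gamma\lambda<1.\tag{5}$$
*Then:*

1. *every weak limit point of the laws of $\theta(x)$ under $\mu_n$ is invariant under the mean-field ODE;*
2. *(IP) holds for every class-$\mathcal C^1$ Lyapunov function;*
3. *(EC) holds;*
4. *the convergence in (IP) is exponentially fast if $V(\mathcal Z)$ has empty interior, in particular if $\mathcal Z$ is finite.*

*Proof.* See Section V. ∎

Theorem 1 of [1] is contained in item 2 with $\lambda=0$.

**Theorem 2.** *Consider an undirected network and $\kappa\in(0,\infty)$. Assume that $d_n\not\to\infty$ or that $\kappa\lambda>1$.*

1. *There is a PIN model with irreducible mutations and gain $\gamma<\kappa$ for which (EC) fails.*
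2. *If $\lambda\ne1$, the model can be chosen to have a globally attracting equilibrium $\theta^\circ$ and a class-$\mathcal C^2$ Lyapunov function with $\mathcal Z=\{\theta^\circ\}$.*
3. *If $\lambda\ne1$ and the network has bounded density, the model can be chosen so that (IP) also fails for this function.*

*Proof.* See Section VI. ∎

Together with Lemma 2, the two theorems give the following characterizations.

**Corollary 1.** *On an undirected network:*

1. *(EC) holds for all PIN models of gain below $\kappa\in(0,\infty)$ if and only if $d_n\to\infty$ and $\kappa\lambda\le1$;*
2. *(EC) holds for all PIN models with irreducible mutations if and only if the network is ATM.*

*If the network has bounded density and $\lambda\ne1$, both statements also hold for (IP), required for all Lyapunov functions.*

## IV. Examples of applications

### A. Binary PIN models

Let $\mathcal A=\{0,1\}$ and take the probability of state $1$ as output. Equation (2) becomes $\dot z=q_{01}(y)(1-z)-q_{10}(y)z$, where the rates are affine with slopes $b_{01}$ and $b_{10}$. Suppose that $q_*=\min_{[0,1]}(q_{01}+q_{10})>0$. Subtracting two solutions and applying Young's inequality gives
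$$\gamma\le\max\{|b_{01}|,|b_{10}|\}/q_*.$$

For the SIS model, $q_{01}=\alpha+by$ and $q_{10}=c$. Theorem 1 applies whenever $d_n\to\infty$ and $\lambda<(c+\alpha)/b$.

For the noisy voter model with $P_{01}=P_{10}=1$ and $\rho<1$, we get $\gamma\le\rho/(2-\rho)<1$. Theorem 1 then applies to every asymptotically regular network of diverging degree, even a disconnected one.

### B. The SIRS model

In [1], the SIRS model with spontaneous infection rate $\alpha>0$ is treated through smooth functions $V_\alpha$ satisfying $\dot V_\alpha\le-h+O(\alpha)$. Here $h\ge0$ is continuous and vanishes only at the endemic equilibrium.

The susceptible state is accessible from all states through mutations whose rates do not depend on $\alpha$. The proof of Lemma 1 therefore bounds the gain by some $\gamma_0<\infty$ independent of $\alpha$.

If $d_n\to\infty$ and $\lambda<1/\gamma_0$, every limit law $\pi$ is invariant. Thus $\int\dot V_\alpha\,d\pi=0$ and $\int h\,d\pi=O(\alpha)$. By Markov's inequality, the type concentrates at the endemic equilibrium as $n\to\infty$ and then $\alpha\to0$. The same argument extends Theorem 2 of [1] to every family satisfying (5) for all small $\alpha>0$.

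## V. Proof of the concentration result

### A. The network equation

Call nonnegative random variables $Y_n$ *negligible* if, for every $\delta>0$, there is $c>0$ such that $\mathbb P(Y_n>\delta)\le e^{-cn}$ for all large $n$. We use two facts.

**(F1)** If $0\le Y_n(t)\le C$ are negligible uniformly in $t\le T$, then $\int_0^TY_n$ is negligible. Indeed, Markov's inequality applied to $\int_0^T(Y_n-\delta)_+$ gives
$$\mathbb P\Big(\int_0^TY_n>2\delta T\Big)\le\frac C\delta\sup_{t\le T}\mathbb P(Y_n(t)>\delta).$$

**(F2)** Let a martingale start at zero, with jumps bounded by $1$ and predictable quadratic variation at most $v$. Its terminal value exceeds $r>0$ with probability at most $\exp(-r^2/(2v+2r))$ [14, Lemma 2.1].

The converse will require perturbed mutation rates, so we allow them here. A *control* is a family of deterministic, piecewise continuous matrices $U_u(t)$ with zero row sums and entries bounded by a fixed constant, such that $Q(0)+U_u(t)$ has nonnegative off-diagonal entries. In the controlled chain, agent $u$ has rate matrix $Q((AX)_u)+U_u(t)$. The corresponding *network equation* is
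$$\dot z_u=z_u\big(Q((Bz)_u)+U_u(t)\big),\qquad z(0)=X(0)=x.\tag{6}$$
Its uncontrolled solution is denoted by $z^x$.

**Lemma 3.** *Assume $\lambda<\infty$ and $d_n\to\infty$, and fix $T$. Then $\|B(X(t)-z(t))\|$ is negligible, uniformly in $x$, in the control, and in $t\le T$. In particular, so is $|\Theta(t)-\bar z(t)|$.*

*Proof.* See Appendix B. ∎

Exponential estimates of this kind appear in [3]. We need a version that allows irregular degrees and controls.

### B. Proof of Theorem 1

The mean drift of the type is $D(x)=\frac1n\sum_ux_uQ((Ax)_u)$. We first prove that
$$|D(x)-\bar xQ(\bar x)|\ \text{ is negligible under }\mu_n.\tag{7}$$
This quantity is at most $CW_n(0)$, which settles the case $\lambda=0$.

Under (5), choose $H,\beta,\kappa$ as in (3) with $\kappa\lambda<1$. By (4),
$$|D(x)-\bar xQ(\bar x)|\le C\sigma(BHx)+o(1).\tag{8}$$
Each component of $z=z^x$ is a driven agent with input $(Bz)_u$. Apply (3) to every pair of agents and take the root mean square over pairs. Since $n^{-2}\sum_{u,v}|f_u-f_v|^2=2\sigma(f)^2$, Lemma 2 gives, for fixed $T$,
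$$[\sigma(Hz)]_{\beta,T}\le\kappa[\sigma(BHz)]_{\beta,T}+C\le\kappa\lambda[\sigma(Hz)]_{\beta,T}+C+o(1).$$
Consequently,
$$\int_{T-1}^T\sigma(Hz(t))^2dt\le Ce^{-\beta T}$$
for all sufficiently large $n$, with $C$ independent of $T$ and $x$.

The function $t\mapsto\sigma(Hz(t))$ is uniformly Lipschitz. Given $\delta>0$, we can therefore fix $T$ so that $\sigma(Hz^x(T))\le\delta$ for all $x$ and all large $n$. Then
$$\sigma(BHX(T))\le\delta+C\|B(X(T)-z^x(T))\|.$$
If $x$ has law $\mu_n$, so does $X(T)$. Lemma 3 and (8) now prove (7).

Run the chain in stationarity. The process $\Theta(t)-\Theta(0)-\int_0^tD(X(s))ds$ is a martingale with jumps of size at most $1/n$ in each coordinate, occurring at rate at most $n$. Its norm is negligible by (F2). Combining (7), (F1), and Gronwall's inequality shows that, for each $t$,
$$|\Theta(t)-\Phi_t(\Theta(0))|\ \text{ is negligible}.\tag{9}$$

*Items 1 and 2.* Let $\pi_n$ be the common law of $\Theta(0)$ and $\Theta(t)$. By (9), each limit point $\pi$ is invariant. Differentiating $\int V\circ\Phi_t\,d\pi$ at $t=0$ gives $\int\dot V\,d\pi=0$. Thus the closed set $\{\dot V\le-\delta\}$ is null for every limit point, which proves (IP).

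*Item 3.* Let $p\notin\mathcal R$, and choose $\varepsilon$ so that no $\varepsilon$-chain joins $p$ to itself. Let $\mathcal U$ be the set of endpoints of $\varepsilon/2$-chains starting at $p$. Then $\operatorname{dist}(p,\mathcal U)\ge\varepsilon/2$. Choose a neighborhood $\mathcal O$ of $p$, disjoint from $\mathcal U$, on which $|\Phi_1-\Phi_1(p)|<\varepsilon/4$.

If $\Theta(0)\in\mathcal O\cup\mathcal U$ and $|\Theta(1)-\Phi_1(\Theta(0))|<\varepsilon/4$, then $\Theta(1)\in\mathcal U$. By (9),
$$\pi_n(\mathcal O)+\pi_n(\mathcal U)\le\pi_n(\mathcal U)+e^{-cn}.$$
Finitely many such neighborhoods cover $\{\operatorname{dist}(\cdot,\mathcal R)\ge\delta\}$, proving (EC).

*Item 4.* It suffices to show that $\mathcal R\subseteq\mathcal Z$. For $p\notin\mathcal Z$, choose $v\notin V(\mathcal Z)$ with $V(\Phi_1(p))<v<V(p)$. The map $\Phi_1$ sends the compact set $\{p\}\cup\{V\le v\}$ into $\{V<v\}$. For small $\varepsilon$, every $\varepsilon$-chain from $p$ therefore stays in $\{V\le v\}$ after its first step. Hence $p\notin\mathcal R$. ∎

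## VI. Proof of the converse

We pass to subsequences freely, since failure along a subsequence suffices.

Models will be specified by their rates. An *interaction at rate $r$* occurs between $u$ and $v$ at rate $rA_{uv}$. Any such specification becomes a PIN model with $\rho=1/2$ after all rates are divided by a large constant. This changes neither the stationary distributions, nor the gain, nor the right-hand side of (1).

Suppose that $Q(\Phi_t(\theta))$ converges exponentially, uniformly in $\theta$, to an irreducible rate matrix with invariant law $\theta^\circ$. Variation of constants gives
$$|\Phi_t(\theta)-\theta^\circ|\le Ce^{-ct}.\tag{10}$$
Then $\mathcal R=\{\theta^\circ\}$. The first two derivatives of $\Phi_t$ grow at most exponentially. Hence, for a large integer $l$,
$$V(\theta)=\int_0^\infty|\Phi_t(\theta)-\theta^\circ|^{2l}dt$$
is of class $\mathcal C^2$, with $\dot V=-|\theta-\theta^\circ|^{2l}$. Thus (10) supplies the properties in item 2.

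### A. Irregular networks and bounded degrees

Suppose first that $\lambda=\infty$, so that $\|a-\mathbf 1\|_1\not\to0$. We use an ergodic version of the degree process of [2]. The transitions $0\to1$ and $1\to0$ occur by mutation at rate $1$. In addition, $0\to1$ occurs by interaction at rate $1$, whatever the neighbor's state.

Here $Q$ is constant on $\Delta$, so $\gamma=0$ and (10) holds with $\theta^\circ_0=1/3$. Using $\bar a=1$ and the Cauchy–Schwarz inequality,
$$\mathbb E_{\mu_n}\theta_0=\frac1n\sum_u\frac1{2+a_u}=\frac13+\frac1n\sum_u\frac{(a_u-1)^2}{9(2+a_u)}\ge\frac13+\frac{\|a-\mathbf 1\|_1^2}{27}.$$
Both (IP) and (EC) fail.

Next suppose that $\lambda<\infty$ and $d_n$ is bounded along a subsequence. Give each agent three signs $(s,r_1,r_2)$. Each sign is redrawn uniformly at rate $1$. Each $r_i$ also copies the neighbor's $s$ by its own interaction at rate $1$.

The mean of $s$ is an output and decays as $e^{-t}$ regardless of the input. Thus $\gamma=0$, and (10) holds with $\theta^\circ$ uniform. In stationarity the signs $s_v$ are independent and uniform, and the moment equations give
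$$\mathbb E[r_{1,u}s_v]=\frac{A_{uv}}{2+a_u},\qquad \mathbb E[r_{1,u}r_{2,u}]=\frac{\sum_vA_{uv}\mathbb E[r_{1,u}s_v]}{1+a_u}=\frac{a_u}{d_n(1+a_u)(2+a_u)}.$$
The population mean of $r_1r_2$ has expectation $(1+o(1))/(6d_n)$, whereas it vanishes at $\theta^\circ$. Again (IP) and (EC) fail.

### B. An amplifier model

It remains to treat $d_n\to\infty$ and $1/\kappa<\lambda\le1$.

*Spectral data.* Fix $s\in(1/\kappa,\lambda)$. By Lemma 2, along a subsequence there are $f\in[-1,1]^{\mathcal V}$ with $\bar f=0$ and $\|Bf\|\ge s\|f\|+c$. We may assume that their spectral measures converge weakly to a measure $\Sigma$ on $[-1,1]$. This means that $\langle f,q(B)f\rangle\to\int q\,d\Sigma$ for all polynomials $q$.

The support of $\Sigma$ contains a point $\xi$ with $|\xi|>s$. If possible, choose $\xi\ne1$ and set $\chi=-1$. Otherwise set $\xi=1$ and $\chi=1$.

In the latter case, $1$ is isolated in the support and is therefore an atom. If $j_n\to\infty$ slowly enough, the vectors $f'=((I+B)/2)^{j_n}f$ satisfy
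$$\|f'\|_\infty\le1,\qquad\sigma(f')\ge c,\qquad\langle f',(I-B)f'\rangle\to0.\tag{11}$$
By Lemma 2, this forces $\lambda=1$. Hence $\lambda\ne1$ implies $\chi=-1$.

For an even integer $k\ge2$, to be chosen in Lemma 4, put
$$p(x)=\tfrac18(x/4)^k(1+\chi x),\qquad M=p(B),\qquad N=k+1.$$
Then $0\le M\le I$ as a quadratic form, $M$ contracts $\|\cdot\|_\infty$, and $p(\xi)>0$. Take any $L\in[3/p(\xi),4/p(\xi)]$ and set $R=4LN^2$.

The function $p(Lp-2)$ is positive at $\xi$. Approximating a bump function near $\xi$ gives a polynomial $q$ with $\int q^2p(Lp-2)\,d\Sigma>0$. Scale $q$ so that the absolute values of its coefficients sum to $1$. Then, for large $n$, the vector $f^*=q(B)f$ satisfies
$$\|f^*\|_\infty\le1,\qquad L\|Mf^*\|^2-2\langle f^*,Mf^*\rangle\ge c_1>0.\tag{12}$$

*The nonlinearity.* Identify $\mathbb C$ with $\mathbb R^2$. Let
$$g_0(r)=L\int_0^r(1-t^2)^Jdt,\qquad G(w)=\int_0^{|w|}g_0(r)\,dr,\qquad g=\nabla G,$$
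where the integer $J\ge1$ is so large that $g_0(1)\le1/40$. The map $g$ is polynomial and commutes with rotations. On the unit disc, $|g|\le1/40$ and $0\le g'\le LI$, with $g'(0)=LI$.

The function $\psi(w)=G(w)-\frac12w\cdot g(w)$ has radial derivative $\frac12(g_0-rg_0')$. This is positive on $(0,1]$ and of order $r^3$ near zero. Hence
$$c|w|^4\le\psi(w)\le C|w|^4\qquad(|w|\le1).\tag{13}$$

A *symbol* is an element of $\{1,\mathrm i,-1,-\mathrm i\}$. To *redraw it with mean $q$*, where $|q|\le1/2$, is to give it the value $s$ with probability $(1+2s\cdot q)/4$.

Define a function $\Gamma(r_1,\dots,r_K)$ of $K$ symbols as follows: in each monomial of $g$, evaluate the factors at distinct symbols, and average over all choices. Then $\mathbb E\Gamma=g(w)$ for independent symbols of mean $w$. Also, $\Gamma$ is uniformly within $O(1/K)$ of $g$ evaluated at the sample mean. Fix $K\ge2$ so large that $|\Gamma|\le1/20$.

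*The model.* An agent carries symbols $s_0,\dots,s_k$ and *registers* $r_1,\dots,r_K$, which are also symbols. A prime marks a neighbor's symbol. The updates have separate clocks:

- By mutation at rate $1$, $s_0$ is redrawn with mean $\Gamma(r_1,\dots,r_K)$.
- By mutation at rate $R/2$, each other symbol is redrawn with mean $0$.
- By interaction at rate $R/2$, $s_1$ is redrawn with mean $(s_0+\chi s_0')/4$.
- By interaction at rate $R/2$, each $s_j$ with $j\ge2$ is redrawn with mean $s_{j-1}'/2$, and each register with mean $s_k'/2$.

The mutations are irreducible. For the driven agent, let $m_j$ and $y_j$ be the means of $s_j$ under $z$ and $y$. Let $w=m_N$ be the mean of $r_1$. Then
$$\begin{aligned}\dot m_0&=g(w)-m_0+\zeta,\\ \dot m_1&=R\big(\tfrac18(m_0+\chi y_0)-m_1\big),\\ \dot m_j&=R\big(\tfrac14y_{j-1}-m_j\big),\qquad2\le j\le N,\end{aligned}\tag{14}$$
with $\zeta=\zeta^0:=\mathbb E\Gamma-g(w)$.

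Couple the registers with ones that start independent, each with the law of $r_1(0)$. The latter remain independent with mean $w$, and the two families agree once every register has been redrawn. Therefore, for every input and initial law,
$$|\zeta^0(t)|+\big|\mathbb E[r_1\cdot r_2]-|w|^2\big|\le Ce^{-Rt}.\tag{15}$$

**Lemma 4.** *If $k$ is large enough, then $\gamma<\kappa$ for every admissible $L$. If $\chi=-1$, then (10) holds.*

*Proof.* Denote differences between two driven agents by $\partial$. Abbreviate $[\cdot]_{\beta,T}$ to $[\cdot]$, and let $\ell=1/(1-\beta/2)$ with $\beta<2$. By (14) and (15), up to additive constants independent of $T$,
$$[\partial m_0]\le\ell^2L[\partial y_k],\qquad[\partial m_1]\le\ell([\partial m_0]+[\partial y_0]),\qquad[\partial m_j]\le\tfrac\ell4[\partial y_{j-1}]\quad(j\geq2).$$
Fix $\kappa_1\in(1/|\xi|,\kappa)$. Put $\omega_j=(4\kappa_1)^j$ for $1\le j\le k$, $\eta=(L/\omega_k)^{1/2}$, and $\omega_0=1/\eta$. Then $Hz=(\omega_jm_j)_{j=0}^k$ is an output. Letting $\beta\to0$ gives
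$$\gamma\le\kappa_1+\eta+4\kappa_1(\eta+\eta^2),\qquad\eta^2\le\frac{32\,(\kappa_1|\xi|)^{-k}}{1+\chi\xi}.$$
This proves the first claim.

In the mean-field ODE we have $y_j=m_j$. If $\chi=-1$, then $\dot m_1=-Rm_1$. Successively, $m_1,\dots,m_N$ and $m_0$ tend to zero exponentially. Hence $Q(\Phi_t(\theta))$ converges exponentially to a fixed irreducible matrix, which gives (10). ∎

Fix such a $k$. To detect patterns from the type alone, define
$$\Xi(\theta)=\mathbb E_\theta[r_1\cdot r_2]-|\mathbb E_\theta r_1|^2.$$
By (1) and (15), $\Xi=0$ on $\mathcal R$. For the network equation, however, (15) gives
$$\Xi(\bar z(t))=\sigma(w(t))^2+O(e^{-Rt}).\tag{16}$$

### C. Reaching a pattern at small cost

Consider (14) at all nodes, with $y_j=Bm_j$ and an arbitrary *forcing* $\zeta(t)$ satisfying $\|\zeta\|_\infty\le1/10$. We call this the *reduced system*. Its states have all entries in the unit disc, a property preserved by the dynamics.

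Put $h_0=Mm_0$ and $h_j=(B/4)^{N-j}m_j$ for $1\le j\le N$, so that $h_N=w$. Let $v_j=\dot h_j$. For $j\ge1$,
$$v_j=R(h_{j-1}-h_j),\qquad\dot v_j=R(v_{j-1}-v_j).\tag{17}$$
Define the energy, a bounded function of the state, by
$$\Psi=\overline{G(h_0)}-\frac12\langle m_0,h_0\rangle-\frac1{4RN}\sum_{j=1}^N(N+1-j)\|v_j\|^2.$$
Define the dissipation by
$$\mathcal D=\alpha^2+S^2,\qquad\alpha^2=\langle\dot m_0,M\dot m_0\rangle,\qquad S^2=\frac1N\sum_{j=1}^N\|v_j\|^2.$$

**Lemma 5.** *The reduced system satisfies*
$$\dot\Psi\ge\tfrac18\mathcal D-\tfrac12\|\zeta\|^2,\qquad\Psi\le L\|w\|^2,\tag{18}$$
$$\big|\Psi-\overline{\psi(w)}\big|+\|w-Mg(w)\|\le C\big(\sqrt{\mathcal D}+\|\zeta\|\big).\tag{19}$$

*Proof.* We have $\|v_0\|\le\alpha$ and $\|h_0-w\|\le NS/R\le S/(4L)$. By (17),
$$\frac d{dt}\|v_j\|^2\le R(\|v_{j-1}\|^2-\|v_j\|^2).$$
Summing with the weights in $\Psi$ gives
$$\begin{aligned}\dot\Psi&\ge\langle\dot m_0-\zeta+g(h_0)-g(w),v_0\rangle-\tfrac14\|v_0\|^2+\tfrac14S^2\\&\ge\tfrac34\alpha^2-\alpha\|\zeta\|-\tfrac14\alpha S+\tfrac14S^2\ge\tfrac18\mathcal D-\tfrac12\|\zeta\|^2.\end{aligned}$$
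Since $R=4LN^2$, we also have
$$\Psi\le\frac L2\|h_0\|^2-\frac{S^2}{4R}\le L\|w\|^2+\frac{LN^2S^2}{R^2}-\frac{S^2}{4R}=L\|w\|^2.$$
Finally, $Mg(w)-h_0=M(\dot m_0-\zeta)$ has norm at most $\alpha+\|\zeta\|$, and
$$\Psi=\overline{\psi(w)}+\tfrac12\langle Mg(w)-h_0,m_0\rangle+O(S).$$
These two facts and $\|h_0-w\|=O(S)$ give (19). ∎

The next proposition is the key step. Its target level $c_*$ does not depend on the allowed cost.

**Proposition 1.** *There is $c_*>0$ with the following property. For every $\varepsilon>0$ there is an integer $T$ such that, for all large $n$ and every initial state, some piecewise constant forcing satisfies*
$$\|\zeta\|_\infty\le\tfrac1{10},\qquad\int_0^T\|\zeta\|^2dt\le\varepsilon,\qquad\Psi(T)\ge c_*.$$

*Proof.* Fix $\Lambda\ge8$. We claim that there are $\tau>0$ and $\delta\in(0,1/10]$, independent of $n$, such that from any state at least one of the following holds:

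(a) the forcing $\zeta=0$ gives $\Psi(\tau)\ge c_*$;

(b) one of the forcings $\zeta=0$ and $\zeta=\delta f^*$ gives $\int_0^\tau\mathcal D\,dt\ge\Lambda\delta^2\tau$.

By (18), a stage of kind (b) raises $\Psi$ by at least $\Lambda\delta^2\tau/16$ and costs at most $\delta^2\tau$. Since $\Psi$ is bounded, (a) holds after at most $C/(\Lambda\delta^2\tau)$ such stages, at total cost at most $C/\Lambda$. From then on we use $\zeta=0$, under which $\Psi$ is nondecreasing. Taking $\Lambda$ large proves the proposition.

To prove the claim, suppose that both alternatives fail. Below, constants in $O(\cdot)$ may depend on $\tau$ and $\Lambda$, while $C$ and $c$ do not. Along both trajectories,
$$\|w(t)-w(0)\|\le\sqrt N\int_0^\tau S\,dt=O(\delta).\tag{20}$$
The unforced trajectory has $\Psi<c_*$ throughout, and $\mathcal D\le\Lambda\delta^2$ at some time. Thus (13), (19), and (20) give
$$c\|w(0)\|^4\le c_*+O(\delta).$$

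Let $\mathsf J$ be nodewise multiplication by $g'(w(0))$. Set $\mathsf T=M^{1/2}\mathsf JM^{1/2}$ and $\tilde f=M^{1/2}f^*$. The operator $\mathsf T$ is symmetric, with $0\le\mathsf T\le LI$. Since $\|Mf^*\|_\infty\le1$, (12) gives
$$\langle\tilde f,(\mathsf T-2I)\tilde f\rangle\ge c_1-C\|w(0)\|\ge c_1/2.$$
The last inequality holds if $c_*$ is small enough, independently of $\tau$ and $\Lambda$, and $\delta$ is then small. Consequently, the projection of $\tilde f$ on the eigenspaces of $\mathsf T$ with eigenvalues at least $2$ has squared norm at least $c_1/(2L)$.

Let $\hat m_j$ be the forced trajectory minus the unforced one, divided by $\delta$. Gronwall's inequality in the supremum norm gives $\|\hat m_j\|_\infty=O(1)$. Together with (20), this shows that the corresponding difference quotient of $g(w)$ equals $\mathsf J\hat w$ up to an error of norm $O(\delta)$.

By (17), $\hat w=\mathsf k*M\hat m_0$, where $\mathsf k$ is the $N$-fold convolution of the density $Re^{-Rt}$. Hence $e=M^{1/2}\hat m_0$ satisfies
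$$\dot e=\mathsf T(\mathsf k*e)-e+\tilde f+O(\delta),\qquad e(0)=0.$$
Without the error term, the component of $e$ at eigenvalue $\nu$ is $b_\nu(t)$ times that of $\tilde f$, where
$$b_\nu(t)=1-\exp(-t)+\nu(\mathsf k_1*b_\nu)(t).$$
Here $\mathsf k_1$ is the probability density obtained by convolving $\mathsf k$ with $\exp(-t)$.

Iterating this equation shows that $b_\nu(t)$ is positive for $t>0$ and nondecreasing in both $t$ and $\nu$. If $\int_0^{t'}\mathsf k_1\ge3/4$, then $b_2(t)\ge\frac32b_2(t-t')$ for $t\ge t'$. So $b_2$ grows exponentially. Restoring the error term by Gronwall's inequality,
$$\|e(\tau)\|\ge\sqrt{c_1/(2L)}\;b_2(\tau)-O(\delta).$$
On the other hand, both trajectories satisfy $\int_0^\tau\alpha\,dt\le\delta\tau\sqrt\Lambda$, so $\|e(\tau)\|\le2\tau\sqrt\Lambda$. Choosing first $\tau$ large and then $\delta$ small gives a contradiction. ∎

### D. Proof of items 1 and 2 of Theorem 2

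We first convert forcings into probability bounds. Write $\mathbb P_x$ for the law of the uncontrolled chain started at $x$.

**Lemma 6.** *Continue the means of $z^x(t_1)$ on $[t_1,t_2]$ by the reduced system, with a piecewise continuous forcing $\zeta$. There is a control supported on $[t_1,t_2]$ for which the solution of (6) has these means and still satisfies (15) and (16). Every event determined by the chain up to time $t_2$, and having controlled probability at least $1/2$, has $\mathbb P_x$-probability at least*
$$\frac14\exp\Big(-Cn\Big(e^{-2Rt_1}+\int_{t_1}^{t_2}\|\zeta\|^2dt\Big)\Big),$$
*where $C$ is independent of $t_1$ and $t_2$.*

*Proof.* The prescribed inputs $Bm_k$ determine the laws of the registers, and hence $\zeta^0$. On $[t_1,t_2]$, redraw $s_0$ at node $u$ with mean $\Gamma+\zeta_u-\zeta_u^0$. This has modulus below $1/2$. Agents driven by the prescribed inputs and this control have means satisfying (14) with forcing $\zeta$. Their means are therefore the prescribed ones, and their laws solve (6). The control does not act on the registers, so (15) and (16) persist.

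Each modified jump rate changes from some $q\ge1/5$ to some $q'$ with $|q'-q|\le|\zeta_u-\zeta_u^0|$. Its contribution per unit time to the relative entropy of the path laws is
$$q'\log(q'/q)-q'+q\le(q'-q)^2/q.$$
Thus the controlled law $\tilde{\mathbb P}$ has relative entropy $\mathcal H\le Cn\int_{t_1}^{t_2}\|\zeta-\zeta^0\|^2dt$ with respect to $\mathbb P_x$. Apply (15) and the entropy inequality $\tilde{\mathbb P}(E)\log(1/\mathbb P_x(E))\le\mathcal H+\log2$. ∎

Fix $\varepsilon>0$ and a large $t_1$ with $e^{-2Rt_1}\le\varepsilon$. From any configuration, Proposition 1 and (18) give a forcing of cost at most $\varepsilon$ with $\|w(t_2)\|^2\ge c_*/L$, where $t_2=t_1+T$. We now turn this into a lower bound on $\sigma(w)$.

*Case $\chi=-1$.* Here $\bar h_0=p(1)\bar m_0=0$. By (17), whatever the forcing,
$$|\bar w(t)|\le Ce^{-t}.\tag{21}$$
Hence $\sigma(w(t_2))^2\ge c_*/(2L)$ if $t_1$ is large.

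*Case $\chi=1$.* Continue without forcing up to time $t_3=t_2+T'$, where $T'\ge20$. By (18), $\|w(t_3)\|^2\ge c_*/L$. We compare this continuation with a slowly rotated one.

Let $\Omega(t)$ multiply the entry at $u$ by $\exp(\mathrm i(t-t_2)f'_u/T')$, with $f'$ as in (11). For $\|q\|_\infty\le1$, Jensen's inequality gives
$$\|B\Omega q-\Omega Bq\|^2\le\frac1n\sum_{u,v}B_{uv}|f'_u-f'_v|^2=2\langle f',(I-B)f'\rangle=o(1).$$
Set $\tilde m_0=\Omega m_0$. Let $\tilde m_1,\dots,\tilde m_N$ solve the linear equations of the reduced system, with the same values as $m_1,\dots,m_N$ at $t_2$.

The vectors $\Omega m_j$ solve this stable cascade up to errors of norm at most $1/T'+o(1)$. Therefore $\|\tilde w-\Omega w\|\le C/T'+o(1)$, with $C$ independent of $T'$. Since $g$ commutes with rotations, the new trajectory has forcing
$$\zeta=\dot\Omega m_0+g(\Omega w)-g(\tilde w).$$
It satisfies $\|\zeta\|_\infty\le1/10$ and costs at most $C/T'+o(1)$.

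At time $t_3$ we have $\sigma(\Omega\mathbf 1)\ge\sigma(f')/2$, so
$$\sigma(\Omega w)\ge|\bar w|\,\sigma(\Omega\mathbf 1)-\sigma(w)\ge\tfrac12\big(\|w\|-\sigma(w)\big)\sigma(f')-\sigma(w).$$
For large $T'$ and $n$, one of the two continuations therefore has $\sigma(w(t_3))$ bounded below by a constant independent of $\varepsilon$, at additional cost at most $\varepsilon$.

In both cases, (16) and Lemmas 3 and 6 give $c_2>0$ and $C$, both independent of $\varepsilon$, and a time $t$, independent of $n$ and $x$, such that
$$\mathbb P_x\big(\Xi(\Theta(t))\ge c_2\big)\ge\tfrac14e^{-C\varepsilon n}$$
for all $x$ and all large $n$. Integrating against $\mu_n$ gives the same bound for $\mu_n\{\Xi(\theta(x))\ge c_2\}$. The set $\{\Xi\ge c_2\}$ is at positive distance from $\mathcal R$, and $\varepsilon$ is arbitrary. Thus (EC) fails.

If $\lambda\ne1$, then $\chi=-1$, and Lemma 4 gives item 2. ∎

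### E. Proof of item 3 of Theorem 2

Assume $\lambda\ne1$ and bounded density, so that $\chi=-1$. We show that a pattern, once formed, lasts for an exponentially long time.

Let $\tilde M=p(\tilde A)$. Its entries are $O(1/n)$, so $\|\tilde Mq\|_\infty\le C\|q\|$ and $\operatorname{tr}\tilde M^2\le C$. Since $\|B-\tilde A\|_\square\to0$, telescoping the powers gives $\|(M-\tilde M)q\|\to0$ uniformly over $\|q\|_\infty\le1$.

Only boundedly many eigenvalues of $\tilde M$ exceed $p(\xi)/5$. Pass to a subsequence along which they converge. In the construction above, choose the admissible $L$ so that $1/L$ is not one of their limits. Then $(I-L\tilde M)^{-1}$ is uniformly bounded for large $n$.

*Step 1: an energy interval with no approximate equilibria.* We claim that there are $b\in(0,c_*/2]$ and $\eta>0$ such that, for large $n$,
$$\Psi\in[b,4b]\quad\Longrightarrow\quad\mathcal D+\|\zeta\|^2\ge\eta.\tag{22}$$
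If no $\eta$ works for a given $b$, take a sequence of states with $n\to\infty$, $\Psi\in[b,4b]$, $\mathcal D+\|\zeta\|^2\to0$, and $\|w\|\to r$. By (13) and (19), $r>0$ and $cr^4\le4b$.

By (19), the vector $w'=\tilde Mg(w)$ satisfies $\|w-w'\|\to0$. It also satisfies $\|w'\|_\infty\le C\|w\|$. Therefore
$$\|g(w)-Lw\|\le C\|w\|\,\|w'\|_\infty+C\|w-w'\|\le Cr^2+o(1).$$
The identity $(I-L\tilde M)w=w-w'+\tilde M(g(w)-Lw)$ now gives $r\le Cr^2$. This is impossible for small $b$, proving (22).

Put $\eta'=\min\{b,\eta/16\}$ and take $t_0\ge1$ large. By (15), (18), and (22), a solution of (6) that is uncontrolled after a time $t\ge t_0$ has $\dot\Psi\ge\eta/16$ from then on whenever $\Psi\in[b,4b]$. Hence
$$\Psi(t)\ge2b\quad\Longrightarrow\quad\Psi(t')\ge2b+\eta'\quad\text{for all }t'\ge t+1.\tag{23}$$

*Step 2: restarting from the current configuration.* Let $z$ and $X$ correspond to a control supported on $[0,t]$, and put $z'=z^{X(t)}$. Both $Bz(t+s)$ and $Bz'(s)$ approximate $BX(t+s)$, by Lemma 3 and the Markov property. Thus $\|B(z(t+s)-z'(s))\|$ is negligible uniformly in $s\le t_0$.

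By (14) and (F1), the register means of $z(t+t_0)$ and $z'(t_0)$ differ in norm by at most $2e^{-Rt_0}$ plus a negligible term. Since $k\ge2$, $\Psi$ is a Lipschitz function of $Bm_0,\dots,Bm_k,w$. Fix $t_0$ large enough, independently of $t$ and of the control. Then, for each fixed $t$, outside an event of exponentially small probability,
$$\big|\Psi(z^{X(t)}(t_0))-\Psi(z(t+t_0))\big|\le\eta'.\tag{24}$$

*Step 3: comparing entrance and exit.* Let $\mathcal U=\{x:\Psi(z^x(t_0))\ge2b\}$. By (23) and (24), there is $c_3>0$ such that
$$\mathbb P_x(X(1)\notin\mathcal U)\le e^{-c_3n}\qquad(x\in\mathcal U).$$
From any $x$, Proposition 1 lets us reach $\Psi\ge c_*\ge2b$ at an integer time $t_2\ge t_0$, after which we switch off the control. By (23) and (24), $X(t_2)\in\mathcal U$ with controlled probability at least $1/2$. Choosing the cost small and $t_1$ large, Lemma 6 gives
$$\mathbb P_x(X(t_2)\in\mathcal U)\ge e^{-c_3n/2}\qquad\text{for all }x.$$
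In stationarity, the probabilities of entering and leaving $\mathcal U$ between times $0$ and $t_2$ are equal. Therefore
$$\mu_n(\mathcal U^c)\,e^{-c_3n/2}\le t_2e^{-c_3n},$$
and $\mu_n(\mathcal U)\to1$.

For $x\in\mathcal U$, (16), (18), and (21) give $\Xi(\bar z^x(t_0))\ge3b/(2L)$, provided $t_0$ was chosen large enough. Lemma 3 and stationarity yield
$$\mu_n\{x:\Xi(\theta(x))\ge b/L\}\longrightarrow1.$$
Since $\Xi(\theta^\circ)=0$, the function $\dot V$ is bounded above by a negative constant on $\{\Xi\ge b/L\}$. Thus (IP) fails. ∎

## VII. Conclusion

For a model of finite gain, the invariance principle of [1] does not require total mixing. Asymptotic regularity, diverging degree, and $\gamma\lambda<1$ suffice, and they also give exponential concentration on the chain recurrent set. On undirected networks, no larger threshold gives exponential concentration for all models with a given bound on the gain. Particular models may still concentrate beyond it.

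Two questions remain open. We have not proved a converse for directed networks. For undirected networks with diverging degree and finite mixing radius, our converse for (IP), unlike that for (EC), requires bounded density and $\lambda\ne1$.

## Appendix A. Proof of Lemma 2

Let $Z=A-(\mathbf 1\mathbf 1^\top-I)/(n-1)$. Then $|W_n(0)-\|Z\|_\square|\le2/n$, and $W_{\mathcal G_n}$ is the maximum of $|\langle\mathbf 1_{\mathcal S},Z\mathbf 1_{\mathcal U}\rangle|$ over disjoint sets. Since $Z$ has zero diagonal, arbitrary sets $\mathcal S,\mathcal U$ satisfy
$$\langle\mathbf 1_{\mathcal S},Z\mathbf 1_{\mathcal U}\rangle=4\,\mathbb E\langle\mathbf 1_{\mathcal S\cap\mathcal T},Z\mathbf 1_{\mathcal U\setminus\mathcal T}\rangle,$$
where $\mathcal T$ is a uniformly random subset of $\mathcal V$. Hence $W_{\mathcal G_n}\le\|Z\|_\square\le16W_{\mathcal G_n}$. This proves the first assertion.

Taking one test function equal to $\mathbf 1$ shows that $W_n(s)$ bounds both $\|A\mathbf 1-\mathbf 1\|_1$ and $\|A^\top\mathbf 1-\mathbf 1\|_1$. So $\lambda<\infty$ implies asymptotic regularity.

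Conversely, assume asymptotic regularity. Put $a'=A^\top\mathbf 1$ and
$$B'_{uv}=A_{uv}/\max\{1,a_u,a'_v\}.$$
The row and column sums of $B'$ are at most $1$, and
$$\tau:=\sum_{u,v}(A_{uv}-B'_{uv})\le\sum_u(a_u-1)_++\sum_v(a'_v-1)_+=o(n).$$
The row deficits $r_u\in[0,1]$ and the column deficits $r'_v\in[0,1]$ both sum to $\tau$. Set $B_{uv}=B'_{uv}+r_ur'_v/\tau$, omitting the last term if $\tau=0$. This matrix is doubly stochastic, and it is symmetric if $A$ is. Now (4) follows from $\sum A_{uv}^2=n/d_n$ and $\sum(r_ur'_v/\tau)^2\le1$.

Finally, let $\omega_n(s)\ge0$ be the maximum of $\sigma(Bf)-s\sigma(f)$ over $f\in[-1,1]^{\mathcal V}$. By (4),
$$\omega_n(s)^2-o(1)\le W_n(s)\le\omega_n(s)+o(1).$$
The upper bound is the Cauchy–Schwarz inequality. For the lower bound, take a maximizing $f$ and $f'=Bf$. Since $\omega_n(1)=0$, the remaining assertions follow. ∎

## Appendix B. Proof of Lemma 3

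Constants here may depend on $T$. Let $\Pi_u(s,t)$ be the deterministic stochastic transition matrix generated by $Q((Bz)_u)+U_u$. Dynkin's formula applied to $s\mapsto X_u(s)\Pi_u(s,t)$ gives
$$X_u(t)-z_u(t)=\int_0^tX_u(s)\big[Q((AX(s))_u)-Q((Bz(s))_u)\big]\Pi_u(s,t)\,ds+Y_u(t),\tag{25}$$
where $Y_u(t)$ is the terminal value of a martingale. By (25), $|Y_u(t)|\le C(1+a_u)$.

Fix $t$ and one coordinate $Y^i$ of $Y(t)$. For deterministic $q\in[-1,1]^{\mathcal V}$, the sum $\sum_uq_uY^i_u$ is the terminal value of a martingale with jumps bounded by $1$. Its predictable quadratic variation is at most $Cn$, because the total jump rate is at most $C\sum_u(1+a_u)$. By (F2),
$$\mathbb P(\langle q,Y^i\rangle>\delta)\le e^{-c\delta^2n}\qquad(0<\delta\le1).\tag{26}$$

We have $\|BY^i\|_1=\max_f\langle B^\top f,Y^i\rangle$, the maximum being over sign vectors. As in [15], a small Frobenius norm lets us cover the vectors $B^\top f$ by a subexponential family. We construct it by Maurey's sampling argument.

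Put $\epsilon_n^2=\frac1n\sum_{u,v}B_{uv}^2$, which tends to zero by (4). Keep each entry of $f$ independently with probability $\epsilon_n$ and set the others to zero, obtaining $\hat f$. Then
$$\mathbb E\|B^\top(\hat f/\epsilon_n-f)\|^2\le\epsilon_n.$$
By Markov's inequality, some outcome has at most $3\epsilon_nn$ nonzero entries and squared error at most $3\epsilon_n$. Clipping $B^\top\hat f/\epsilon_n$ to $[-1,1]$ gives a vector $q$ with $\|q-B^\top f\|^2\le3\epsilon_n$.

There are only $e^{o(n)}$ possible vectors $q$. Moreover, deterministically,
$$|\langle q-B^\top f,Y^i\rangle|\le C\big(\|q-B^\top f\|+\|a-\mathbf 1\|_1\big)=o(1).$$
A union bound in (26) shows that $\|BY(t)\|_1$ is negligible, uniformly in $t\le T$, in $x$, and in the control. It is also bounded by a constant.

Apply $B$ to (25). By (4) and Gronwall's inequality,
$$\|B(X(t)-z(t))\|_1\le\|BY(t)\|_1+C\int_0^t\|BY(s)\|_1ds+o(1).$$
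The right-hand side is negligible by (F1). The entries of $B(X-z)$ are bounded, so the same conclusion holds for $\|\cdot\|$. Finally, $\Theta-\bar z$ is the average of $B(X-z)$, since $B$ is doubly stochastic. ∎
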